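# Frozen Random Networks Can Infer or Invert Transitive Equivalence, Depending on the Readout's Learning Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositionally structured kernel models generalize only by adding up values of familiar conjunctions, so they cannot infer $A=C$ from $A=B$ and $B=C$. This suggests that such inferences require representation learning. We show that changing the learning rule suffices. We study a frozen layer of polynomially many random Lipschitz nonlinear units whose linear readout has minimal $\ell_p$ norm. The readout is trained on a fixed random fraction of all combinations, and the number of items tends to infinity.

For two-component tasks with finitely many equally sized hidden categories, we compute the limiting held-out predictions exactly. Every non-additive mode generalizes with the correct sign if $1<p<2$, not at all if $p=2$, and with the *wrong* sign if $p>2$. On two-class transitive equivalence, test accuracy therefore tends to 100% for $1<p<2$ and to 0% for $p>2$. It also tends to 0% for full-batch Adam on the logistic loss, with decaying step sizes and no stability constant.

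For any number of components and $1<p<\infty$, we identify what replaces additivity. A bounded task can be learned to arbitrarily small mean absolute error by such readouts if and only if it can be approximated by boundedly many products of functions of *disjoint* conjunctions.

## 1 Introduction

A traveler who learns that one coin is worth the same as a second, and the second the same as a third, can trade the first for the third without ever comparing them. This is one of the simplest forms of compositional generalization. What a neural system needs in order to make such inferences is an old question (Fodor & Pylyshyn, 1988).

Lippl & Stachenfeld (2024; 2025) proved that compositionally structured kernel models are *conjunction-wise additive*: on a new input, they sum one value for each conjunction seen in training. Such models cannot generalize on transitive equivalence. Networks that learn their representation did generalize in the authors' simulations. The natural conclusion is that fixed representations are confined to additive tasks.

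A kernel model, however, combines two assumptions. Its representation is fixed, and its readout has minimal Euclidean norm. The second assumption describes gradient descent, but not adaptive optimizers or synapses whose plasticity grows with their strength. Our goal is to determine what a fixed representation can do without it. We find that additivity is an exact cancellation between two populations of units, one supporting the compositional rule and one opposing it. Among $\ell_p$ norms, only $p=2$ balances them.

All results concern polynomially wide random layers in the limit of many items. Our contributions are the following:

- We derive the held-out predictions of minimum $\ell_p$ readouts on two-component category tasks with random splits. Each non-additive mode is multiplied by an explicit gain whose sign is that of $2-p$ (Theorem 4.1).
- We deduce that one and the same frozen network classifies almost all held-out pairs of two-class transitive equivalence correctly for $p<2$, and almost all incorrectly under full-batch Adam (Corollary 4.2).
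- For any number of components, any training set and $1<p<\infty$, we show that held-out predictions are approximately an additive function plus boundedly many products over disjoint conjunctions (Theorem 5.1).
- We show that this constraint is tight on random splits, which characterizes the tasks these models can learn (Theorem 5.2).

## 2 Related work

**Compositional generalization with fixed representations.** Abbe et al. (2023), Lippl & Stachenfeld (2024; 2025) and Cheng & Lippl (2026) analyze kernel models on unseen combinations. Rydel (2026) studies compositional inference in deep linear networks, whose representations are learned. We keep the task space and random networks of Lippl & Stachenfeld and change the readout norm.

**Learning rules and norm minimization.** If mirror descent with potential $\|w\|_p^p$ starts at zero and converges to an interpolant, it finds the one of minimal $\ell_p$ norm (Gunasekar et al., 2018). Its updates scale as $|w|^{2-p}$, so $p<2$ models weight-dependent plasticity (Morrison et al., 2007; Pogodin et al., 2024). Adam maximizes the $\ell_\infty$ margin on separable data (Zhang et al., 2024). Wilson et al. (2017) constructed a linear problem on which adaptive methods fall to chance.

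**Random features.** Minimum $\ell_2$ readouts essentially learn a projection onto the leading eigenspaces of the kernel (Mei et al., 2022). When sample size, width and input dimension are proportional, random features behave like Gaussian features for a range of penalties (Liang & Sur, 2022; Hu & Lu, 2023). Our effect is a failure of this equivalence at larger sample sizes. The case $p=1$ at infinite width corresponds to representation learning (Bach, 2017).

**Comparison with prior theoretical work.** Closest to our model are Celentano et al. (2021), who show that minimum $\ell_p$ interpolation is well approximated at polynomial width for $p>1$, and Chen et al. (2023), who bound estimation and approximation errors in the associated function spaces. We borrow from Celentano et al. the idea of controlling finite width in the dual. To our knowledge, neither the sign law nor the characterization of learnable tasks was known. Our proofs use Stein's (1972) method and the principle that contractions govern the non-Gaussianity of multilinear forms (de Jong, 1990; Nualart & Peccati, 2005). The function class that emerges is a normed version of partition rank (Naslund, 2020).

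## 3 Methods

### 3.1 Task Space

An input $I\in X=[n]^C$ has $C\ge2$ components with $n$ items each, and $I_S$ is its restriction to $S\subseteq[C]$. A task is a function $y:X\to\mathbb R$. For functions on a grid, $\langle f,g\rangle$ and $|f|_s$ are taken with respect to the uniform *probability* measure. The training set is $D\subseteq X$, with indicator $b$. A *random split* puts each input in $D$ independently with a fixed probability $\rho\in(0,1)$. Limits are for $n\to\infty$.

In a *category task*, $C=2$, the items of each component fall into a fixed number of equally sized hidden categories, and $y$ is a fixed function of the two categories. The singular value decomposition of its doubly centered table gives
$$y(i,j)=y_{\rm add}(i,j)+\sum_{r=1}^R s_r\,u_r(i)v_r(j),\qquad s_r>0. \tag{1}$$
Here $y_{\rm add}$ is a function of $i$ plus a function of $j$. The families $(u_r)$ and $(v_r)$ are orthonormal, centered and constant on categories. Two-class *transitive equivalence* is the case $y(i,j)=u(i)v(j)$ with balanced signs $u,v$.

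### 3.2 Models

A random unit responds to $I$ with
$$\phi(I)=\sigma\Big(\sum_{S\subseteq[C]}\delta_S\,\xi_S(I_S)\Big), \tag{2}$$
where all $\xi_S(I_S)$ are independent standard Gaussians. We assume that $\sigma$ is Lipschitz and not affine, that $\delta_S\ge0$, and that $\delta_{\{c\}}>0$ for every $c$.

If $\delta_S=0$ for $|S|\ge2$, this is a random hidden unit on concatenated one-hot inputs. It also covers the last hidden layer of a deep random network whose earlier layers are infinitely wide. The preactivation covariance is then a nonconstant power series in $\sum_c\mathbf 1[I_c=I'_c]$ with nonnegative coefficients, and expanding it gives (2).

The model is $f=\sum_{k=1}^Nw_k\phi_k$, with $N$ independent frozen units. For fixed $p\in(1,\infty]$, let $q=p/(p-1)$, with $q=1$ for $p=\infty$. We assume throughout that
$$N/n^{Cq}\to\infty. \tag{3}$$

**Definition 3.1.** An *$\ell_p$ model* with budget $B\in[0,\infty]$ minimizes the absolute training error subject to $\|w\|_p\le B$, and has the least $\ell_p$ norm among all minimizers. For $B=\infty$ we call it an *$\ell_p$ interpolant*. For labels $\pm1$, a *maximum $\ell_p$-margin model* minimizes $\|w\|_p$ subject to $yf\ge1$ on $D$.

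Under (3), all labels can be interpolated with probability tending to one (Lemma A.2).

### 3.3 Additive and Multiplicative Structure

Let $\mathcal A$ be the span of the functions on $X$ that ignore at least one component. On held-out inputs, every compositionally structured kernel model agrees with a member of $\mathcal A$ (Lippl & Stachenfeld, 2024).

**Definition 3.2.** Let $\mathcal P_d$ be the set of sums of $d$ products $g(I_S)h(I_{S^c})$ with $\emptyset\ne S\subsetneq[C]$ and $|g|_2,|h|_2\le1$. The set $S$ may differ between terms. A sequence of tasks $y_n$ is *conjunction-wise multiplicative* if
$$\lim_{d\to\infty}\ \limsup_{n\to\infty}\ \min_{m\in\mathcal P_d}|y_n-m|_1=0.$$

## 4 The Readout Norm Sets the Sign of Non-additive Generalization

### 4.1 Tasks with Two Components

The answer depends on a few statistics of a unit. Let $\mathbb E_c$ integrate out all variables $\xi_S(\cdot)$ with $c\in S$, and put
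$$\phi^\circ=\prod_{c}(1-\mathbb E_c)\,\phi,\qquad \kappa=\mathbb E[\phi^\circ(I)^2\mid\xi_\emptyset].$$
For $C=2$ and given $\xi_\emptyset$, let $\lambda_1,\lambda_2,\dots$ be the singular values of
$$\chi(x,x')=\mathbb E[\phi^\circ(i,j)\mid \xi_\emptyset,\ \xi_{\{1\}}(i)=x,\ \xi_{\{2\}}(j)=x'],$$
viewed as an integral operator on Gaussian $L^2$. With independent standard Gaussians $Z_{rl}$, define
$$W_r=\kappa+\rho\sum_l\lambda_l^2(Z_{rl}^2-1),\qquad V=\sum_{r=1}^Rt_r^2W_r,$$
where $t\in\mathbb R^R$ maximizes $\sum_rs_rt_r$ subject to $\mathbb EV^{q/2}\le1$. The *gain* of mode $r$ is
$$\gamma_r=1-\frac{\mathbb E[\kappa V^{q/2-1}]}{\mathbb E[W_rV^{q/2-1}]}. \tag{4}$$

**Theorem 4.1.** *Fix a category task with $R\ge1$ and $p\in(1,\infty]$, and use a random split. The mean absolute difference, over held-out pairs, between any $\ell_p$ interpolant and*
$$y_{\rm add}(i,j)+\sum_{r=1}^R\gamma_r\,s_r\,u_r(i)v_r(j)$$
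*tends to zero in probability. For every $r$,*
$$0<\gamma_r<1\ \text{ if }p<2,\qquad\gamma_r=0\ \text{ if }p=2,\qquad\gamma_r<0\ \text{ if }p>2.$$
*Moreover, $\gamma_r\to1$ as $p\to1$.*

*Proof.* See Appendix B. □

The case $p=2$ recovers conjunction-wise additivity. The signs do not depend on the nonlinearity, the depth, the task or the fraction of pairs observed.

**Corollary 4.2.** *Consider two-class transitive equivalence with a random split.*

*(a) The held-out accuracy of $\ell_p$ interpolants and of maximum $\ell_p$-margin models tends in probability to $1$ if $1<p<2$, and to $0$ if $2<p\le\infty$.*

*(b) Let $N/n^2\to\infty$. Train the readout on the logistic loss by full-batch Adam, without stability constant or bias correction, with momentum parameters $\beta_1\le\beta_2$ and step sizes $(\tau+2)^{-\nu}$, $0<\nu\le1$. Assume that the initial gradient has no zero entry. Then the $\limsup_{\tau\to\infty}$ of the held-out accuracy tends to $0$ in probability.*

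*Proof.* See Appendix B.5. □

### 4.2 Additivity Is a Cancellation

A small example shows the mechanism. Take two items per component and units $x_ix'_j$ built from random signs, and train on three of the four pairs with label $1$. A unit's three training responses are independent signs, and its held-out response is their product.

Let $H$ be the sum of the training responses. At infinite width, the optimal weight is proportional to $\operatorname{sign}(H)|H|^{q-1}$. The rare units with $|H|=3$ vote for the transitive answer, and the common units with $|H|=1$ vote against it. The held-out prediction is
$$\frac{3^{q-1}-3}{3^{q-1}+1}.$$
Gradient descent ($q=2$) balances the two populations exactly. Weight-dependent plasticity favors the rare units. Adam ($q=1$) gives all units equal weight and predicts $-1$.

In a large random network, the rare units are those whose random weights happen to separate the hidden categories. They make $H$ a Gaussian with a *random* variance $V$. The sign in Theorem 4.1 is the sign of the covariance between $W_r$ and $V^{q/2-1}$, given $\xi_\emptyset$.

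### 4.3 Representational Geometry Does Not Determine Generalization

Replace (2) by a centered Gaussian process with the same kernel $\mathbb E[\phi(I)\phi(I')]$. All $L^q$ norms of a centered Gaussian are fixed multiples of its $L^2$ norm. By the duality (5) below, every $\ell_p$ interpolant then equals the kernel interpolant at infinite width. Thus two representations with identical similarities, trained with the same rule, can differ in whether they generalize non-additively.

## 5 Frozen Models Implement Conjunction-wise Multiplicative Computations

### 5.1 Tasks with Any Number of Components

We next determine how far beyond additivity these models can go.

**Theorem 5.1.** *For $1<p<\infty$ and $\varepsilon>0$ there is a $d$, independent of $n$, such that the following holds with probability tending to one over the units. For every task with $|y|_\infty\le1$, every training set $D$ and every budget, the $\ell_p$ model satisfies*
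$$f=g+m+e\quad\text{on }X\setminus D$$
*for some $g\in\mathcal A$, $m\in\mathcal P_d$ and $e:X\to\mathbb R$ with $|e|_2\le\varepsilon$.*

**Theorem 5.2.** *Let $|y_n|_\infty\le1$, and use random splits with any fixed $\rho\in(0,1)$. The following are equivalent.*

*(i) The sequence $y_n$ is conjunction-wise multiplicative.*

*(ii) For every $\varepsilon>0$ there are $p\in(1,\infty)$ and budgets $B_n$ such that, at widths satisfying (3) and for all large $n$, the $\ell_p$ model has mean absolute held-out error at most $\varepsilon$ with probability at least $1-\varepsilon$.*

*Proofs.* See Appendix C. □

### 5.2 A Revised Task Taxonomy

Theorem 5.2 divides the non-additive tasks in two.

**Multiplicative tasks.** Every fixed function of finitely many hidden categories is multiplicative, for any $C$: sum over the categories of the first component. Products of bounded hidden values are also multiplicative. This covers many-item versions of transitive equivalence, *XOR*, multiplication and rule composition, which Lippl & Stachenfeld (2024) classify as non-additive. On random splits, none of them requires representation learning.

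**Non-multiplicative tasks.** Let each context $k$ have its own equivalence relation, so that $y(i,j,k)=u(i,k)v(j,k)$ with independent random signs. The two conjunctions now overlap. This task is described by $2n^2$ bits, so it can be learned in principle from a vanishing fraction of its $n^3$ inputs. Yet it is asymptotically uncorrelated with every member of $\mathcal P_d$ (Appendix C.4), so $\ell_p$ models with fixed $1<p<\infty$ cannot learn it to small error.

## 6 Conclusion

For frozen random networks, conjunction-wise additivity is a property of the Euclidean readout. On two-component category tasks, it is the boundary between learning rules that extend a relation correctly and rules that invert it. The limit shared by all $\ell_p$ readouts with $1<p<\infty$ lies further out: they can multiply disjoint conjunctions, but in general not overlapping ones. Transitive generalization is therefore not by itself evidence of representation learning.

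Our results are asymptotic and concern training of the readout alone. Apart from Theorem 5.1, they assume random splits. The exponent in our width requirement grows as $p\to1$, and Section 5 concerns the values of the predictions rather than only their signs. Structured splits and minibatch Adam remain open.

## A Preliminaries

Let $M=n^C$. We write $\|\cdot\|_s$ for $L^s$ norms over a random unit, and $K$ for constants independent of $n$. Let $\Pi=\prod_c(1-\mathrm{avg}_c)$, where $\mathrm{avg}_c$ averages over component $c$. This is the orthogonal projection onto $\mathcal A^\perp$. Let
$$|\beta|_\otimes=\sup_{m\in\mathcal P_1}\langle\beta,m\rangle,$$
which is the largest operator norm of a nontrivial flattening of $M^{-1/2}\beta$. Finally, let $\psi(x)=\operatorname{sign}(x)|x|^{q-1}$, and let $Z$ be an independent standard Gaussian.

### A.1 Duality and moments

For $\beta:X\to\mathbb R$ and $a\in L^p$, define
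$$G(\beta)=M^{-1/2}\sum_I\beta(I)\phi(I),\qquad f_a(I)=M^{1/2}\,\mathbb E[a\phi(I)].$$
Then $\langle\beta,f_a\rangle=\mathbb E[aG(\beta)]$. By Hahn–Banach, some $a$ with $\|a\|_p\le B$ has $f_a=y$ on $D$ if and only if
$$\langle\beta,y\rangle\le B\,\|G(\beta)\|_q\quad\text{for all }\beta\text{ supported on }D. \tag{5}$$
Let $\operatorname{cost}(f)$ be the least $\|a\|_p$ with $f_a=f$.

For $T\subseteq[C]$, apply $\prod_{c\in T}(1-\mathbb E_c)\prod_{c\notin T}\mathbb E_c$ to $\phi$ and $G$ to obtain $\phi_T$ and $G_T$. Then $G=\sum_TG_T$ and
$$G_T(\beta)=n^{-|T|/2}\sum_{I_T}\beta_T(I_T)\phi_T(I_T),\qquad\beta_T=n^{(C-|T|)/2}\Big(\prod_{c\notin T}\mathrm{avg}_c\Big)\beta.$$
Write $G^\circ=G_{[C]}$. If $\beta\perp\mathcal A$, then $G(\beta)=G^\circ(\beta)$.

**Lemma A.1.** *(a) The variable $\kappa$ is positive and bounded. For $C=2$, $0<\sum_l\lambda_l^2\le\kappa$.*

*(b) For $1\le s<\infty$, $\|G_T(\beta)\|_s\le K|\beta_T|_2$ and $\|G_T(\beta)\|_s\le K\|G(\beta)\|_1$. For $T\neq\emptyset$, $|\beta_T|_2\le K\|G_T(\beta)\|_1$.*

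*(c) We have $\operatorname{cost}(f)\le K|f|_2$, and $|\Pi f_a|_2\le K\|a\|_s$ for $s>1$. For $g\in\mathcal A$,*
$$|\langle\beta,g\rangle|\le Kn^{-1/2}|g|_2\|G(\beta)\|_1.$$

*Proof.* (a) Let $\tilde\sigma$ be the convolution of $\sigma$ with a centered Gaussian of variance $\sum_{S\ne\emptyset}\delta_S^2$. The generating function of the Hermite polynomials gives
$$\mathbb E\Big[\phi(I)\prod_{c\in T}\mathrm{He}_{j_c}(\xi_{\{c\}}(I_c))\,\Big|\,\xi_\emptyset\Big]=\tilde\sigma^{(\sum_c j_c)}(\delta_\emptyset\xi_\emptyset)\prod_{c\in T}\delta_{\{c\}}^{j_c}. \tag{6}$$
The function $\tilde\sigma$ is analytic and Lipschitz. It is not affine, because Gaussian convolution is injective and fixes affine functions. So it is not a polynomial, and at every point it has nonzero derivatives of arbitrarily high order.

Taking all $j_c\ge1$ shows that $\phi_T\ne0$ for $T\neq\emptyset$, and that $\chi\ne0$, for every value of $\xi_\emptyset$. Projections reduce $L^2$ norms, so $\sum_l\lambda_l^2\le\kappa\le\operatorname{Var}(\phi(I)\mid\xi_\emptyset)\le K$.

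(b) Let $c\in T$ and condition on all $\xi_S$ with $c\notin S$. The slices $I_c=i$ of the sum $G_T(\beta)$ are then independent and centered. For such variables and $s\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum_i Y_i\|_s^2\le K\sum_i\|Y_i\|_s^2$. Applying this in each $c\in T$ yields the first bound.

Orthogonality gives $\|G_T(\beta)\|_2=\|\phi_T\|_2|\beta_T|_2$. Unless $G_T$ vanishes identically, its $L^2$ and $L^4$ norms are thus both comparable to $|\beta_T|_2$. By Hölder's inequality, so is its $L^1$ norm. Finally, $\|G_T\|_1\le2^C\|G\|_1$.

(c) The first claim follows from (5) and (b) with $T=[C]$. The second follows by testing $f_a$ against $\beta\perp\mathcal A$. The third follows from (b) and $|(1-\Pi)\beta|_2\le n^{-1/2}\sum_c|\beta_{[C]\setminus c}|_2$. □

### A.2 Finite width

Write $w_k=M^{1/2}a_k/N$, and measure readouts by $(N^{-1}\sum_k|a_k|^p)^{1/p}$, or by $\max_k|a_k|$ if $p=\infty$. This only rescales $\|w\|_p$. Let $\operatorname{cost}_N(f)$ be the least such norm of a readout representing $f$.

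**Lemma A.2.** *With probability tending to one, $\operatorname{cost}_N(f)=(1+o(1))\operatorname{cost}(f)$ uniformly in $f$.*

*Proof.* Let $G^{(k)}$ be $G$ evaluated on unit $k$. By duality, it suffices to show that $N^{-1}\sum_k|G^{(k)}(\beta)|^q$ approaches its mean uniformly over $\|G(\beta)\|_q\le1$.

On this set $|\beta|_2\le K$. Hence $|G^{(k)}(\beta)|\le KL_k$, where $L_k^2=\sum_I\phi_k(I)^2$ and $\mathbb EL_k^{2q}\le KM^q$. Use symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) with random signs $z_k$. The expected uniform deviation is at most
$$\frac KN\,\mathbb E\sup_{|\beta|_2\le K}\Big|\sum_kz_kL_k^{q-1}G^{(k)}(\beta)\Big|\le\frac KN\Big(\sum_k\mathbb EL_k^{2q}\Big)^{1/2}\le K\sqrt{M^q/N}\to0.\qquad\square$$

### A.3 Conditional Gaussian calculus

Let
$$|\beta|_{\rm row}=\max_i\Big(M^{-1}\sum_{I:I_1=i}\beta(I)^2\Big)^{1/2}\le\min\big(|\beta|_\otimes,\ n^{-1/2}|\beta|_\infty\big).$$

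**Lemma A.3.** *Let $H$ be $G(\alpha)$ or $G^\circ(\alpha)$, with $\|H\|_2$ and $|\beta|_2$ bounded by constants. Let $\tilde\psi$ be a fixed smooth function with compact support, and put $\Gamma=\mathbb E_1[HG^\circ(\beta)]$.*

*(a) $\|\Gamma-\kappa\langle\alpha,\beta\rangle\|_2\le K|\beta|_\otimes$.*

*(b) $|\mathbb E[\tilde\psi(H)G^\circ(\beta)]-\mathbb E[\tilde\psi'(H)\Gamma]|\le K|\beta|_{\rm row}$. If $H=G^\circ(\alpha)$, the bound $K|\alpha|_{\rm row}$ also holds.*

*(c) If $H=G^\circ(\alpha)$, then for every $c$,*
$$\big\|\mathbb E_c\tilde\psi(H)-\mathbb E_Z\tilde\psi\big((\mathbb E_cH^2)^{1/2}Z\big)\big\|_1\le Kn^{-1/2}|\alpha|_\infty.$$

*Proof.* (a) It suffices to treat $\Gamma_T=\mathbb E_1[G_T(\alpha)G^\circ(\beta)]$ for each $G_T$ that occurs in $H$. This vanishes unless $1\in T$. Given $\xi_\emptyset$, its mean is $\kappa\langle\alpha,\beta\rangle$ if $T=[C]$ and zero otherwise.

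Put $\hat\alpha=n^{-|T|/2}\alpha_T$ and $\hat\beta=M^{-1/2}\beta$. Both have bounded Euclidean norm, by Lemma A.1. For $I\in[n]^T$ and $J\in X$ with $I_1=J_1$, let $\mathcal K(I,J)=\mathbb E_1[\phi_T(I)\phi^\circ(J)]$, which does not depend on $I_1$. Then
$$\mathbb E[\Gamma_T^2\mid\xi_\emptyset]=\sum_{I_1=J_1,\ I'_1=J'_1}\hat\alpha(I)\hat\beta(J)\hat\alpha(I')\hat\beta(J')\ \mathbb E[\mathcal K(I,J)\mathcal K(I',J')\mid\xi_\emptyset].$$
The last factor depends only on the pattern of equalities among the indices in each component $c\ne1$. It vanishes if some item occurs just once. So $J_c=J_c'$ for $c\notin T$, while for $c\in T\setminus\{1\}$ the four indices form two pairs or are all equal.

The indicator of two distinct pairs is the indicator of the pairing minus the indicator that all four are equal. The sum is therefore a linear combination of boundedly many sums $\Sigma_\pi$ of $\hat\alpha(I)\hat\beta(J)\hat\alpha(I')\hat\beta(J')$, each constrained only by a system of equalities $\pi$. The coefficients are integrable and independent of $n$.

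Let $A\ni1$ be the set of components in which $\pi$ imposes just $I_c=J_c$ and $I'_c=J'_c$. If $A=[C]$, the term is $\kappa^2\langle\alpha,\beta\rangle^2$, the squared conditional mean. Otherwise, let $P$ be the contraction of $\hat\alpha$ with $\hat\beta$ over $A$, so that $\|P\|_F\le K|\beta|_\otimes$. The remaining equalities match entries of one copy of $P$ injectively with entries of the other. Cauchy–Schwarz gives $|\Sigma_\pi|\le\|P\|_F^2$, which proves (a).

(b) Split $H=\mathbb E_1H+\sum_iH_i$ and $G^\circ(\beta)=\sum_iY_i$ according to $I_1=i$. Given all $\xi_S$ with $1\notin S$, the pairs $(H_i,Y_i)$ are independent and centered. Let $x_i=\|H_i\|_4$ and $x'_i=\|Y_i\|_4$. The proof of Lemma A.1 gives $\sum_ix_i^2\le K$, $\sum_ix_i'^2\le K$ and $x_i'\le K|\beta|_{\rm row}$. If $H=G^\circ(\alpha)$, it also gives $x_i\le K|\alpha|_{\rm row}$.

Since $\mathbb E[\tilde\psi(H-H_i)Y_i]=0$, Taylor's theorem yields
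$$\mathbb E[\tilde\psi(H)Y_i]=\mathbb E[\tilde\psi'(H)H_iY_i]+O(x_i^2x'_i).$$
Also $\|\sum_iH_iY_i-\Gamma\|_2^2\le\sum_ix_i^2x_i'^2$. The total error is thus at most $K(\sum_ix_i^2x_i'^2)^{1/2}$, which gives both bounds.

(c) Take $c=1$ without loss of generality. Conditionally replace the $H_i$ one at a time by Gaussians of the same variance (Lindeberg's method). The expected error is at most $K\sum_ix_i^3\le K|\alpha|_{\rm row}$. □

### A.4 Random splits

Suppose that $\zeta$ has independent, centered, uniformly bounded entries. The standard operator norm bound (Vershynin, 2018, Theorem 4.4.5) and Hoeffding's inequality give
$$\mathbb E|\zeta|_\otimes\le Kn^{-1/2},\qquad\mathbb E|(1-\Pi)\zeta|_\infty\le K\sqrt{\log n/n}. \tag{7}$$
For $g\in\mathcal A$ we have $|\langle\zeta,g\rangle|\le|(1-\Pi)\zeta|_\infty|g|_1$.

For any deterministic class $\mathcal H$ and an array $z$ of random signs, symmetrization and contraction give
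$$\mathbb E\sup_{h\in\mathcal H}\big||bh|_1-\rho|h|_1\big|\le4\,\mathbb E\sup_{h\in\mathcal H}|\langle z,h\rangle|. \tag{8}$$
In particular, with probability tending to one,
$$|bg|_1=(\rho+o(1))|g|_1\quad\text{uniformly over }g\in\mathcal A. \tag{9}$$

## B Proofs of Theorem 4.1 and Corollary 4.2

### B.1 The gains

We have $W_r\ge(1-\rho)\kappa>0$. So $(\mathbb EV^{q/2})^{1/q}$ is a strictly convex norm of $t$, and the maximizer is unique. The bound
$$|t_r|W_r/\sqrt V\le\sqrt{W_r} \tag{10}$$
allows differentiation under the expectation. The Lagrange condition is
$$\mathbb E[t_rW_rV^{q/2-1}]=\omega s_r,\qquad\omega=\Big(\sum_rs_rt_r\Big)^{-1}>0. \tag{11}$$
Thus $t_r>0$, both expectations in (4) are finite and positive, and $\gamma_r<1$.

Let $V'$ be $V$ with $W_r$ replaced by $\kappa$. Given $\xi_\emptyset$, the variable $W_r-\kappa$ is centered and independent of $V'$. Therefore
$$\gamma_r\,\mathbb E[W_rV^{q/2-1}]=\mathbb E\big[(W_r-\kappa)(V^{q/2-1}-V'^{\,q/2-1})\big].$$
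By Lemma A.1(a), $W_r\ne\kappa$ almost surely. The integrand thus has the sign of $q-2$, which is the sign of $2-p$.

For $q\ge2$ we have $\mathbb EV^{q/2-1}\le1$. Equations (4) and (11) then give $1-\gamma_r\le K\max_lt_l^2$, with $K$ independent of $q$. Moreover $t_l^2\|W_l\|_{q/2}\le1$, and $W_l$ is unbounded. Hence $\gamma_r\to1$ as $q\to\infty$.

### B.2 A candidate readout

Define
$$\bar\alpha=\sum_rt_r\,u_r\otimes v_r,\qquad\alpha=\frac{b\bar\alpha}{\sqrt\rho}=\sqrt\rho\,\bar\alpha+\zeta,\qquad H=G^\circ(\alpha),\qquad a^*=\frac{\sqrt\rho\,\psi(H)}{\omega\,\mathbb E|Z|^q}.$$
The array $\zeta=(b-\rho)\bar\alpha/\sqrt\rho$ satisfies (7). It suffices to argue along arbitrary deterministic sequences of splits and sampled layers for which the conclusion of Lemma A.2 and (9) hold, and
$$|\zeta|_\otimes\to0,\qquad|(1-\Pi)\zeta|_\infty\to0,\qquad|\zeta|_2^2\to(1-\rho)\sum_rt_r^2.$$
Lemma A.3(a) gives $\|\mathbb E_1H^2-V_n\|_2\to0$, where
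$$V_n=\rho\,\mathbb E_1[G^\circ(\bar\alpha)^2]+(1-\rho)\kappa\sum_rt_r^2.$$

Complete $(u_r)$ and $(v_r)$ to orthonormal bases of the functions that are constant on categories. Let $\chi_j=\chi(\cdot,\xi_{\{2\}}(j))$, an element of Gaussian $L^2$ with inner product $(\cdot,\cdot)$. Then
$$\mathbb E_1[\phi^\circ(i,j)\phi^\circ(i,j')]=(\chi_j,\chi_{j'})+\mathbf 1[j=j']\,\tau_j,$$
where $\tau_j$ is the variance contributed by $\xi_{\{1,2\}}(i,j)$. Given $\xi_\emptyset$, the pairs $(\chi_j,\tau_j)$ are i.i.d. with mean $(0,\kappa-\sum_l\lambda_l^2)$. Expanding the sums gives
$$\mathbb E_1[G^\circ(u_r\otimes v_r)\,G^\circ(u_{r'}\otimes v_l)]=\mathbf 1[r=r']\,Q_{rl},$$
$$Q_{rl}=\frac1n\Big(\sum_jv_r(j)\chi_j,\ \sum_jv_l(j)\chi_j\Big)+\frac1n\sum_jv_r(j)v_l(j)\tau_j.$$

Condition on $\xi_\emptyset$, and apply the Hilbert space central limit theorem and the law of large numbers within each category. The vectors $n^{-1/2}\sum_jv_l(j)\chi_j$ converge jointly to independent centered Gaussian vectors $g_l$ with covariance eigenvalues $\lambda_1^2,\lambda_2^2,\dots$. So, jointly in distribution with $\xi_\emptyset$,
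$$\rho Q_{rr}+(1-\rho)\kappa\to W_r,\qquad Q_{rl}\to(g_r,g_l)\ \ (l\ne r),\qquad V_n\to V.$$
By Lemma A.3(c), $H\to\sqrt VZ$ in distribution. All these variables have bounded moments of every order, by Lemma A.1(b).

### B.3 Its predictions

We claim that, uniformly over $|\beta|_2\le1$,
$$\mathbb E[a^*G^\circ(\beta)]=\langle\beta,F\rangle+o(1),\qquad F=\sum_rs_r\big(\gamma_r+(1-\gamma_r)b\big)\,u_r\otimes v_r, \tag{12}$$
and that
$$\|\mathbb E_ca^*\|_2\to0\quad\text{for }c=1,2. \tag{13}$$

First take an odd smooth $\tilde\psi$ with compact support, and put
$$h(x)=\mathbb E_Z\tilde\psi'(\sqrt xZ)=x^{-1/2}\,\mathbb E_Z[Z\tilde\psi(\sqrt xZ)].$$
Lemma A.3(b), followed by (c) applied to $\tilde\psi'$, gives
$$\mathbb E[\tilde\psi(H)G^\circ(\beta)]=\mathbb E\big[h(V_n)\,\mathbb E_1[HG^\circ(\beta)]\big]+o(1).$$
Split $H=G^\circ(\zeta)+\sqrt\rho\,G^\circ(\bar\alpha)$. Lemma A.3(a), with $\zeta$ as the array of small $|\cdot|_\otimes$ norm, turns the right side into
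$$\mathbb E[h(V_n)\kappa]\,\langle\zeta,\beta\rangle+\sqrt\rho\ \mathbb E[h(V_n)G^\circ(\bar\alpha)G^\circ(\beta)]+o(1).$$
The second expectation is linear in $\beta$ and invariant under permutations of items within categories. We may therefore replace $\beta$ by its block averages, which gives
$$\sum_{r\le R}\sum_lt_r\langle\beta,u_r\otimes v_l\rangle\,\mathbb E[h(V_n)Q_{rl}].$$
The terms with $l\ne r$ vanish in the limit, by the symmetry $g_l\mapsto-g_l$. Hence
$$\sqrt\rho\,\mathbb E[\tilde\psi(H)G^\circ(\beta)]=\Big\langle\beta,\ \sum_rt_r\Big(b\,\mathbb E[h(V)\kappa]+\mathbb E[h(V)(W_r-\kappa)]\Big)u_r\otimes v_r\Big\rangle+o(1).$$

Now choose $\tilde\psi$ with $\|(\psi-\tilde\psi)(\sqrt VZ)\|_2\le\eta$. Since $\sqrt VZ$ has no atom at zero and $H$ has bounded moments, $\limsup_n\|(\psi-\tilde\psi)(H)\|_2\le\eta$. Replacing $\tilde\psi$ by $\psi$ thus changes the left side by $O(\eta)$.

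On the right, this replaces $h(V)$ by $\mathbb E|Z|^q\,V^{q/2-1}$. By (10) and $\kappa\le W_r/(1-\rho)$, the coefficients also change by $O(\eta)$. Letting $\eta\to0$ and using (4) and (11) proves (12).

Since $\tilde\psi$ is odd and bounded, Lemma A.3(c) gives $\|\mathbb E_c\tilde\psi(H)\|_2\to0$. The same approximation proves (13).

### B.4 Every optimal readout is close to the candidate

**Upper bound on the cost.** For $T\ne\{1,2\}$ we have $G_T=\mathbb E_cG_T$ for some $c$. So (13) and Lemma A.1(b) give $\mathbb E[a^*G_T(\beta)]=o(1)\|G(\beta)\|_1$.

On $D$ we have $y=y_{\rm add}+F$. By (12) and Lemma A.1, every $\beta$ supported on $D$ satisfies
$$\langle\beta,y\rangle=\mathbb E[a^*G(\beta)]+o(1)\|G(\beta)\|_1\le(\|a^*\|_p+o(1))\,\|G(\beta)\|_q.$$
By (5) and Lemma A.2, any $\ell_p$ interpolant is therefore $f=f_a$ for some $a$ with
$$\|a\|_p\le\|a^*\|_p+o(1). \tag{14}$$

**A dual certificate.** For $g\in\mathcal A$, (9) gives $|\langle\alpha,g\rangle|=|\langle\zeta,g\rangle|\le o(1)|bg|_1$. By Hahn–Banach there is an $e$ supported on $D$, with $|e|_\infty\to0$, such that $\alpha'=\alpha-e$ is orthogonal to $\mathcal A$.

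Then $G(\alpha')=G^\circ(\alpha')$ and $\|G(\alpha')-H\|_q\to0$. Since $\alpha'$ is supported on $D$, we have $\langle\alpha',y\rangle=\langle\alpha',F\rangle$. Using (12),
$$\mathbb E[aH]=\langle\alpha',f\rangle+o(1),\qquad\langle\alpha',y\rangle=\mathbb E[a^*H]+o(1)=\|a^*\|_p\|H\|_q+o(1). \tag{15}$$
As $f=y$ on $D$, the variable $a$ asymptotically attains equality in Hölder's inequality against $H$. Both $\|a^*\|_p$ and $\|H\|_q$ have positive finite limits.

**Stability.** For $p<\infty$, (15) gives $\|(a+a^*)/2\|_p\ge\|a^*\|_p-o(1)$. Together with (14), uniform convexity implies $\|a-a^*\|_p\to0$.

For $p=\infty$, put $A_n=\max(\|a\|_\infty,\|a^*\|_\infty)$. The nonnegative variable $(A_n-a\operatorname{sign}H)|H|$ has mean tending to zero. The limit of $H$ has no atom at zero, so $a-a^*\to0$ in probability. By boundedness, it also converges in $L^2$.

In both cases Lemma A.1(c) gives $|\Pi(f-f_{a^*})|_2\to0$, and (12) gives $|\Pi(f_{a^*}-F)|_2\to0$. Therefore
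$$f-y_{\rm add}-F=g+e',\qquad g\in\mathcal A,\quad|e'|_2\to0.$$
On $D$, the left side equals $f-y$. So $|bg|_1\to0$, and $|g|_1\to0$ by (9). Thus $|f-y_{\rm add}-F|_1\to0$, which proves Theorem 4.1. □

### B.5 Proof of Corollary 4.2

A maximum margin model has norm no larger than an interpolant, so it satisfies (14). Here $\alpha=t_1by/\sqrt\rho$. So on $D$, $\alpha'y$ is bounded below by a positive constant for large $n$. Since $yf\ge1$ on $D$,
$$|b(f-y)|_1\le K\langle\alpha',f-y\rangle\le o(1),$$
where the last step uses (14), (15) and Hölder's inequality. The stability argument needs only these two quantities to vanish.

For both kinds of model, then, the held-out mean of $|f-\gamma_1y|$ tends to zero, uniformly over the choice of minimizer. If $p\ne2$, then $yf$ has strictly the sign of $\gamma_1$ on all but a vanishing fraction of held-out pairs. This proves (a).

Zhang et al. (2024, Section 4) prove that, on linearly separable data and under the conditions in (b), the margin of $w_\tau/\|w_\tau\|_\infty$ converges to the maximal $\ell_\infty$ margin. Our data are separable with probability tending to one, by Lemma A.2. Every limit point of $w_\tau/\|w_\tau\|_\infty$ is thus a positive multiple of a maximum margin readout. Strictly wrong predictions persist near a limit point, so (b) follows by compactness. □

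## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

An $\ell_p$ model $f$ has the least norm among all models that agree with it on $D$. Its norm is also at most that of an interpolant, so $\operatorname{cost}(f)\le K$ by Lemmas A.1 and A.2.

Let $a$ minimize $\|a\|_p$ subject to $f_a=f$ on $D$. By Lemma A.2, $f=f_{a'}$ with $\|a'\|_p\le(1+o(1))\|a\|_p$. Since $(a+a')/2$ is feasible, uniform convexity gives $\|a-a'\|_p\to0$, uniformly in the task, training set and budget.

We may assume $a\ne0$. By (5) and the equality case of Hölder's inequality,
$$a=\|a\|_p\,\psi(H),\qquad H=G(\alpha),\qquad\|H\|_q=1,$$
for some $\alpha$ supported on $D$. All moments of $H$ are bounded by Lemma A.1(b), and $\psi$ is continuous because $q>1$. So for each $\eta>0$ there is a single smooth, compactly supported $\tilde\psi$ with $\|(\psi-\tilde\psi)(H)\|_p\le\eta$ for all such $H$.

Put $\theta=\mathbb E[\kappa\tilde\psi'(H)]$, and define $m_0$ by
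$$\langle\beta,m_0\rangle=\mathbb E[\tilde\psi(H)G^\circ(\beta)]-\theta\langle\alpha,\beta\rangle.$$
Lemma A.3(a,b) and homogeneity give $|\langle\beta,m_0\rangle|\le K_\eta|\beta|_\otimes$ for all $\beta$. By duality, $\|a\|_pm_0\in K'_\eta\operatorname{conv}\mathcal P_1$.

Average $d$ independent samples from this convex combination (Maurey's argument). For $d\ge K_\eta'$, this yields some $m\in\mathcal P_d$ within $K'_\eta/\sqrt d$ of $\|a\|_pm_0$. Testing against $\beta\perp\mathcal A$ now gives
$$\big|\Pi\big(f-\|a\|_p\,\theta\alpha-m\big)\big|_2\le K\eta+K'_\eta/\sqrt d+o(1).$$
Choose $\eta$ small and then $d$ large. Since $\ker\Pi=\mathcal A$ and $\alpha$ vanishes outside $D$, the theorem follows. □

### C.2 Theorem 5.2: (ii) implies (i)

Fix $\varepsilon<1/2$. By (ii) and Theorem 5.1, with probability bounded away from zero there are $g\in\mathcal A$ and $m\in\mathcal P_d$ with
$$|(1-b)(y-g-m)|_1\le2\varepsilon.$$
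By (9), $|g|_1\le K_d$. Apply (8) to the class of all $y-g-m$ with $g\in\mathcal A$, $|g|_1\le K_d$ and $m\in\mathcal P_d$. Its right side tends to zero by (7). Hence
$$|y-g-m|_1\le\frac{2\varepsilon}{1-\rho}+o(1).$$

Let $m'=m+(1-\Pi)(y-m)$. The second term is a signed sum of fewer than $2^C$ partial averages. Each ignores a component and has $|\cdot|_2$ norm at most $1+d$. So $m'\in\mathcal P_{d+2^C(1+d)}$, and
$$|y-m'|_1=|\Pi(y-g-m)|_1\le\frac{2^{C+1}\varepsilon}{1-\rho}+o(1).$$
As $\varepsilon$ is arbitrary, (i) holds. □

### C.3 Theorem 5.2: (i) implies (ii)

Here $q\ge2$, constants $K$ do not depend on $q$, and $n$ is large in terms of $q$. We show that a product costs $O(1/q)$, while the unit ball has sampling error only $O(\sqrt q)$.

**Products are cheap.** We claim that
$$\operatorname{cost}\big(g(I_S)h(I_{S^c})\big)\le K|g|_\infty|h|_\infty/q. \tag{16}$$
The argument of (6), with $\xi_\emptyset$ also integrated out, shows that $\phi(I)$ correlates with a product of centered functions of the $C$ variables $\xi_{\{c\}}(I_c)$. Balanced sign functions span a dense subspace of the centered functions. So there are balanced signs $z_c(i)$, each a fixed function of $\xi_{\{c\}}(i)$, with
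$$\lambda=\mathbb E\Big[\phi(I)\prod_cz_c(I_c)\Big]\ne0.$$
For $\beta$ on $[n]^S$, put
$$L_S(\beta)=n^{-|S|/2}\sum_{I_S}\beta(I_S)\prod_{c\in S}z_c(I_c).$$
Condition $G(\beta)$ on all the signs, and take the part that is odd under each flip $z_c\mapsto-z_c$. Both operations contract $L^q$, and the result is $\lambda L_{[C]}(\beta)$. Thus
$$\|G(\beta)\|_q\ge|\lambda|\,\|L_{[C]}(\beta)\|_q.$$

Next fix $c\in S$, and write $L_S(\beta)=n^{-1/2}\sum_iz_c(i)Y_i$. The iterated Khintchine inequality gives $\mathbb E|Y_i|\ge|\beta(i,\cdot)|_1/K$. Given $Y$, the $L^q$ norm of this sum is convex in $Y$ and invariant under permutations and sign changes. It is therefore at least
$$\Big(\frac1n\sum_i|Y_i|\Big)\Big\|n^{-1/2}\sum_iz_c(i)\Big\|_q.$$
The last norm tends to $\|Z\|_q\ge\sqrt q/K$. Hence $\|L_S(\beta)\|_q\ge\sqrt q\,|\beta|_1/K$.

By Hahn–Banach, there is a function $a_g$ of the signs in $S$ with $\mathbb E[a_gL_S(\beta)]=\langle\beta,g\rangle$ and $\|a_g\|_p\le K|g|_\infty/\sqrt q$. Construct $a_h$ on $S^c$ in the same way. The two are independent, so
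$$\langle\beta,g\otimes h\rangle=\mathbb E[a_ga_hL_{[C]}(\beta)]\le\frac{K|g|_\infty|h|_\infty}{q}\,\|G(\beta)\|_q.$$
By (5), this proves (16).

**The training error is small.** By (i), for some $d$ and all large $n$ there is an $m\in\mathcal P_d$ with $|y-m|_1\le\eta$. Truncating its factors at level $L=2d/\eta$ changes it by at most $\eta$ in $|\cdot|_1$. By (16), the truncated function costs at most $KdL^2/q$.

Take the budget $q^{-3/4}$, in the units of Appendix A.2. For large $q$, the truncated function is admissible with probability tending to one. The resulting model $f=f_a$ then satisfies
$$|b(f-y)|_1\le2\eta,\qquad\|a\|_p\le2q^{-3/4}.$$

**The sampling error is small.** Write $f=f^0+\tilde f$, where $f^0=M^{1/2}\mathbb E[a\phi_\emptyset]$ is constant. Lemma A.1(b) gives $|\tilde f|_2=O_q(n^{(C-1)/2})$. Since $|bf|_1\le1+2\eta$, also $|f^0|=O_q(n^{(C-1)/2})$ with probability tending to one.

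Apply (8) to the class of all $f_a-y$ that obey these bounds on $a$ and $f^0$. The terms $f^0$ and $y$ contribute $O_q(n^{-1/2})$. By the Hölder and Khintchine inequalities, $\tilde f$ contributes at most
$$Kq^{-3/4}\sqrt q\ \Big\|\Big(\frac1M\sum_I(\phi(I)-\phi_\emptyset)^2\Big)^{1/2}\Big\|_q.$$
Since $\sigma$ is Lipschitz, $|\phi(I)-\phi_\emptyset|\le K(1+\sum_{S\ne\emptyset}|\xi_S(I_S)|)$. By the law of large numbers in $L^{q/2}$, the last norm is at most $K$ for large $n$.

Markov's inequality now shows that, with probability at least $1-Kq^{-1/8}-o(1)$,
$$\rho\,|f-y|_1\le2\eta+q^{-1/8}.$$
The held-out fraction tends to $1-\rho$. Choosing $\eta$ small and then $q$ large proves (ii). □

### C.4 Context-dependent equivalence

Let $y(i,j,k)=u(i,k)v(j,k)$ with independent random signs. Up to transposition, each of its three flattenings has $n$ rows. The normalized inner product of two distinct rows has second moment at most $1/n$. Bounding the operator norm by the Schatten 4-norm gives $\mathbb E|y|_\otimes^4\le6/n$. So for every fixed $d$, uniformly over $m\in\mathcal P_d$,
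$$|y-m|_1\ge\langle y,y-m\rangle\ge1-d\,|y|_\otimes\to1$$
in probability.
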